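# Loss of coverage and spurious long memory under FEXP-priors of random order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact posterior of the long-memory parameter $d$ of a Gaussian time series under regular FEXP-priors of random order $k$. Examples are a Poisson or geometric $k$ with Gaussian, Laplace or uniform coefficients, the truth lying inside the support. Kruijer and Rousseau showed that priors of this kind miss the minimax rate at a spectral density near the boundary of a Sobolev ball. We show that they also fail at very smooth densities.

At every ARFIMA$(1,d,0)$ density with positive autoregressive coefficient, the 95% credible interval has coverage below 40% for infinitely many $n$. Coverage falls short of the nominal level along a subsequence at almost every ARFIMA$(p,d,q)$ density with $p+q\ge1$. For a short-memory series with FEXP-coefficients $c_0e^{-c\sqrt j}$, the Bayes factor in favour of $d\neq0$ is $n^{2/c^2-1/2+o_P(1)}$, so it diverges when $c<2$. The constant $2$ is sharp: for any infinite expansion that is $O(e^{-c\sqrt j})$ with $c>2$, the Bayes factor tends to zero along a subsequence. Finally, an $n$-dependent reweighting of the prior on $k$ restores the Bernstein–von Mises property at each ARFIMA density with non-constant short-memory part.

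## 1 Introduction

Consider a centered stationary Gaussian series $(X_t)$ with spectral density

$$f_o(x)=|1-e^{ix}|^{-2d_o}M_o(x),\qquad \log M_o(x)=\sum_{j\ge0}\theta_{o,j}\cos(jx),\qquad x\in[-\pi,\pi].$$

The parameter of interest is $d_o\in(-\frac12,\frac12)$, and the short-memory part $M_o$ is a nuisance. A standard Bayesian approach uses the FEXP-densities

$$f_{d,k,\theta}(x)=|1-e^{ix}|^{-2d}\exp\Big\{\sum_{j=0}^k\theta_j\cos(jx)\Big\}$$

with a prior on $d$, on $\theta$ and on the order $k$. See Holan et al. (2009) for the methodology, and Rousseau et al. (2012) for near-optimal posterior rates for the spectral density.

Kruijer and Rousseau (2013), KR hereafter, studied the marginal posterior for $d$ when $\theta_o$ has Sobolev regularity $\beta$. For a deterministic order tuned to $\beta$ they obtained a Bernstein–von Mises (BVM) theorem. For a random order, which they call prior C, and $\beta>5/2$, they showed that the rate for $d$ is suboptimal at $\theta_{o,j}=c_0j^{-\beta-1/2}/\log j$.

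That sequence is almost as rough as the Sobolev ball permits. One could therefore hope to extend the BVM theorem to prior C by asking for more smoothness, or by restricting to the familiar ARFIMA densities. One could at least hope that prior C decides correctly whether there is long memory at all. We show that both hopes are unfounded, and we measure by how much.

### 1.1 Asymptotic framework

We observe $X=(X_1,\dots,X_n)$ and write $l_n(f)$ for the exact Gaussian log-likelihood. The true density $f_o$ does not change with $n$. Under the prior $\Pi=\Pi^1$, the parameter $d$ has density $\pi_d$ and is independent of $(k,\theta)$. The order has law $\pi_k$, and $\theta$ given $k$ has a Lebesgue density $\pi_{\theta|k}$.

The equal-tailed credible interval and its coverage are

$$I_n=\{x:\alpha/2\le\Pi(d\le x|X)\le1-\alpha/2\},\qquad \mathcal C_n=P_o(d_o\in I_n).$$

To test for long memory one adds an atom at $d=0$, as in Petris (1997). Let $\Pi^0$ be the prior obtained by replacing $\pi_d$ with the point mass at zero. The test is governed by the Bayes factor

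$$\mathrm{BF}_n=\frac{\int e^{l_n(f)}d\Pi^1(f)}{\int e^{l_n(f)}d\Pi^0(f)}.$$

When $d_o=0$, it is consistent if $\mathrm{BF}_n\to0$ in probability.

### 1.2 Summary of the results

All results hold under the conditions on the prior in section 2.1. Theorem 2.1 gives bounds and subsequential limits for $\mathcal C_n$ at ARFIMA densities. Theorem 2.2 shows that $e^{-2\sqrt j}$ is the critical decay at which the Bayes factor can report long memory, for all large $n$, in a series that has none. Theorem 2.3 shows that the loss of coverage can be removed by reweighting $\pi_k$.

Informally, the mechanism is as follows. The posterior includes the $j$th coefficient when $|\theta_{o,j}|/2$ exceeds $\sqrt{\log n/n}$. Given $k$, the standard deviation of $d$ is $\sqrt{k/n}$, and the bias is half the sum of the omitted coefficients. If this sum is $\ell$ times its first term, the standardized bias is about $\ell\sqrt{\log n/k}$. For ARFIMA densities $\ell\asymp1$ and $k\asymp\log n$, so the standardized bias does not vanish. To mislead the Bayes factor it must exceed $\sqrt{\log n}$, which requires $\ell>\sqrt k$. For coefficients $e^{-c\sqrt j}$ we have $\ell\sim2\sqrt k/c$.

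Apart from KR, the closest work is Rivoirard and Rousseau (2012). They represent the posterior of a linear functional of a density, under a sieve prior, as a mixture of shifted normals, and they give a counterexample to the BVM property. We use a representation of the same kind. Further counterexamples are in Arbel et al. (2013), Castillo and Rousseau (2015) and Szabó (2014). These are specially chosen parameters of finite regularity.

For autoregressive approximations to ARMA processes, information criteria are known to select an order proportional to $\log n$, too small for the usual negligible-bias condition (Ng and Perron, 1995; Kuersteiner, 2005). Theorem 2.1 quantifies a Bayesian, long-memory form of that effect. To our knowledge the coverage limits, the inconsistency of the Bayes factor and its threshold are new.

### 1.3 Overview of the paper

Section 2 contains the assumptions and theorems. Section 3 reduces the posterior to an explicit Gaussian mixture and determines which orders carry its mass. Sections 4–6 prove the theorems, and section 7 concludes. The likelihood approximation is proved in the appendices. No result of KR is used in the proofs.

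### 1.4 Notation

Let $\langle g\rangle=\frac1{2\pi}\int_{-\pi}^\pi g$ and $T_n(g)=(\langle e^{i(l-m)x}g\rangle)_{l,m\le n}$. Spectral densities are normalized so that $X$ has covariance $T_n(f)$.

On real even functions we use the inner product $(g,h)=\frac12\langle gh\rangle$, with norm $\|g\|$. The functions $e_0=\sqrt2$ and $e_j=2\cos(jx)$, $j\geq 1$, are orthonormal. For matrices, $\|\cdot\|$ is the operator norm and $|\cdot|_F$ the Frobenius norm. We write $|\theta|$ for the Euclidean norm, $\theta_{o[k]}=(\theta_{o,0},\dots,\theta_{o,k})$, and

$$\gamma_j=\frac{\theta_{o,j}}2,\quad r_k=\sum_{j>k}j^{-2},\quad\tau_n=\sqrt{\frac{\log n}n},\quad\omega=\log\log n,\quad z=\Phi^{-1}(1-\alpha/2).$$

Note that $1/(k+1)\le r_k\le1/k$. Since $\tau_{n+1}/\tau_n\to1$, for every positive sequence $x_m\to0$ there are integers $n_m\to\infty$ with $\tau_{n_m}\sim x_m$. All our subsequences are chosen in this way.

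Constants $C$ may depend on $f_o$ and on the prior, but not on $n$. The symbols $o_P$ and $O_P$ refer to the true law $P_o$.

## 2 Main results

### 2.1 Assumptions on the prior and the true spectral density

Throughout, $\pi_d$ is supported on $[-\frac12+t,\frac12-t]$ for some $t>0$, and is continuous and positive at the interior point $d_o$. Infinitely many $\theta_{o,j}$ are nonzero, and for some $a\in(0,1)$,

$$|\theta_{o,j}|\le Ce^{-j^a}.\tag{2.1}$$

In particular $M_o$ is infinitely differentiable. Put $w_k=\pi_k(k)\pi_{\theta|k}(\theta_{o[k]})$. We always assume the following, decreasing $a$ if necessary.

**Condition (P).**

1. $\Pi(k+|\theta|>x)\le Ce^{-x^a}$ for all $x>0$.
2. $|\log w_k|\le Ck\log k$ for all large $k$.
3. For every $D>0$, $\pi_{\theta|k}(\theta)=(1+o(1))\pi_{\theta|k}(\theta_{o[k]})$ uniformly over $k\le(\log n)^D$ and $|\theta-\theta_{o[k]}|\le(\log n)^D/\sqrt n$.

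The exact limits also require some regularity in $k$.

**Condition (R).** For all $k\ge0$, $w_k>0$ and $|\log(w_{k+1}/w_k)|\le C\log(k+2)$.

### 2.2 Examples of priors

Let $\Theta_k(\beta,L)=\{\theta\in\mathbb R^{k+1}:\sum_j(1+j)^{2\beta}\theta_j^2\le L\}$, and suppose that $\sum_j(1+j)^{2\beta}\theta_{o,j}^2\le L_o<L$.

*Prior C of KR satisfies (P).* For this prior, $-\log\pi_k(k)\asymp k\log k$. The density $\pi_{\theta|k}$ is supported in $\Theta_k(\beta,L)$ and is at least $e^{-Ck\log k}$ on $\Theta_k(\beta,L_o)$. Within $\Theta_k(\beta,L)$, its logarithm varies by $o(1)$ over distances $L(n/\log n)^{-\beta/(2\beta+1)}$.

Only the upper bound on $w_k$ needs an argument. Take $n$ with $(n/\log n)^{1/(2\beta+1)}\sim k$. Then $\pi_{\theta|k}\ge\frac12\pi_{\theta|k}(\theta_{o[k]})$ on a ball of radius $k^{-\beta}/C$. This ball has volume at least $e^{-Ck\log k}$, so $\pi_{\theta|k}(\theta_{o[k]})\le 2e^{Ck\log k}$.

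*The usual priors satisfy (P) and (R).* Let $k$ be Poisson or geometric on $\{0,1,\dots\}$, and let

$$\pi_{\theta|k}(\theta)=S_k^{-1}\exp\Big\{-\sum_{j\le k}A_j|\theta_j|^p\Big\}1_{\Theta_k(\beta,L)}(\theta),\qquad p\in\{1,2\},\quad0\le A_j\le(j+2)^C.$$

We allow $L=\infty$ if $\inf_jA_j>0$. This covers uniform priors, and Gaussian and Laplace priors with or without truncation.

Parts 1 and 3 of (P) are immediate, and $S_{k+1}\le CS_k$. For a lower bound on $S_{k+1}$, restrict the integral to $|\theta_{k+1}|\le(k+2)^{-C}$ and shrink the other coordinates by the factor $1-1/(k+2)$. This gives $S_{k+1}\ge(k+2)^{-C'}S_k$. Condition (R) follows, and it implies part 2 of (P).

### 2.3 Coverage and Bayes factors

We call $f_o$ a *non-trivial ARFIMA density* if $M_o$ is a positive, non-constant ARMA spectral density. Then

$$j\gamma_j=\sum_hm_hy_h^j\qquad(j\geq1),\tag{2.2}$$

where the $y_h$ are the distinct reciprocal roots of the coprime AR and MA polynomials, $0<|y_h|<1$, and the $m_h$ are nonzero integers. The $y_h$ of largest modulus are called *dominant*.

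**Theorem 2.1.** *Assume (P). In (i) and (ii), suppose that $\theta_{o,j+1}/\theta_{o,j}\to\rho\in(0,1)$, and put*

$$\zeta=\frac{\sqrt{2\log(1/\rho)}}{1-\rho}.$$

*(i) We have $\liminf_n\mathcal C_n\le\Phi(z-\zeta)$.*

*(ii) Under (R), $\limsup_n\mathcal C_n\le\Phi(z-\rho\zeta)$. Moreover, for each $s\in(\rho,1)$ there is a subsequence along which*

$$\mathcal C_n\to\Phi(z-s\zeta)-\Phi(-z-s\zeta).$$

*(iii) Let $f_o$ be a non-trivial ARFIMA density. Suppose its dominant roots are either one real number, or one conjugate pair whose argument is an irrational multiple of $\pi$. Under (R), $\liminf_n\mathcal C_n<1-\alpha$.*

The ARFIMA$(1,d,0)$ density with coefficient $\rho\in(0,1)$ has $\theta_{o,j}=2\rho^j/j$, so (i) and (ii) apply. The minimum of $\zeta$ over $(0,1)$ is $2.216\ldots$. For $\alpha=0.05$, the bound in (i) is therefore below $0.40$ for every $\rho$. The bound on the upper limit in (ii) is below $0.24$ for $\rho=0.8$, and below $0.02$ for $\rho=0.9$.

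Simple roots are smooth local coordinates for the coefficients of a polynomial. Hence, when $p+q\ge1$, the condition in (iii) holds for Lebesgue-almost every stationary and invertible ARMA$(p,q)$ part.

**Theorem 2.2.** *Let $d_o=0$, and assume (P) and (R).*

*(i) If $\theta_{o,j}=c_0e^{-c\sqrt j}$ for $j\ge1$, with $c_0,c>0$, then $\Pi(d>0|X)\to1$ in probability and*

$$\log\mathrm{BF}_n=\Big(\frac2{c^2}-\frac12\Big)\log n+\frac2c\sqrt{\log n}\;Z_n,\qquad Z_n\Rightarrow N(0,1).$$

*If $c<2$ and only (P) is assumed, $\mathrm{BF}_n\to\infty$ in probability along a subsequence.*

*(ii) If $|\theta_{o,j}|\le c_0e^{-c\sqrt j}$ for $j\ge1$, with $c>0$, then for every $\delta>0$ there is a subsequence along which*

$$P_o\Big(\log\mathrm{BF}_n\le\Big(\frac2{c^2}-\frac12+\delta\Big)\log n\Big)\to1.$$

*(iii) For every positive sequence $(h_j)$ there is a $\theta_o$ with $0\le\theta_{o,j}\le h_j$ for which the following holds. For any prior satisfying (P) and (R) at $\theta_o$, $\log\mathrm{BF}_n/\log n\to\infty$ in probability along a subsequence.*

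Give both hypotheses positive prior probability. In (i), the posterior probability of the true hypothesis $d=0$ tends to zero for $c<2$ and to one for $c>2$. For $c=2$ it converges in law to a fair coin toss.

Part (ii) assumes no sign or monotonicity condition. It shows that the sequence in (i) is extremal among all sequences that it dominates, so the threshold cannot be moved by a cleverer example. Part (iii) shows that the subsequence in (ii) is needed: no decay condition makes the Bayes factor consistent.

Our last result concerns the reweighted prior on the order

$$\tilde\pi_{k}(k)\propto\pi_k(k)\big(ne^{-\sqrt{\log n}}\big)^{k/2}\,1\{k\le\log^2n\}.\tag{2.3}$$

**Theorem 2.3.** *Let $f_o$ be a non-trivial ARFIMA density whose dominant roots have modulus $\rho$, and put $v_n=\log n/(2n\log(1/\rho))$. Take a prior satisfying (P) and (R), and replace $\pi_k$ by (2.3). Then the posterior for $d$ is within $o_P(1)$, in total variation, of*

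$$N(d_o+\sqrt{v_n}Z_n,\;v_n),\qquad\text{where }Z_n\Rightarrow N(0,1).$$

*In particular $\mathcal C_n\to1-\alpha$.*

The weights in (2.3) do not involve $\rho$ or the ARMA orders. The statement is pointwise in $f_o$.

## 3 Decomposing the posterior

We treat $\Pi^0$ and $\Pi^1$ together. Statements with $i=0$ presuppose that $d_o=0$.

### 3.1 Preliminaries

Let $H=-2\log|1-e^{ix}|=\sum_{j\ge1}e_j/j$ and $H_k=\sum_{j>k}e_j/j$, so that $\|H_k\|^2=r_k$. The log-densities of order $k$ lie in

$$V_k^0=\mathrm{span}(e_0,\dots,e_k)\ \text{ under }\Pi^0,\qquad V_k^1=V_k^0\oplus\mathbb RH_k\ \text{ under }\Pi^1.$$

The projection of $\log f_o$ on $V_k^1$ has memory parameter $(\log f_o,H_k)/r_k=d_o+b_k$, where

$$b_k=\frac1{r_k}\sum_{j>k}\frac{\gamma_j}j,\qquad|b_k|\le\sum_{j>k}|\gamma_j|.$$

We write $\mu_k=\sqrt{nr_k}\,b_k$ for the standardized bias.

For $j\ge1$, the function $H_{j-1}/r_{j-1}-H_j/r_j$ lies in $V_j^1$ and is orthogonal to $e_0,\dots,e_{j-1}$ and to $H$. Its squared norm is

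$$\sigma_j^2=\frac1{r_j}-\frac1{r_{j-1}}=\frac1{j^2r_jr_{j-1}}=1+O(1/j).$$

Let $\psi_j^1$ be this function divided by $\sigma_j$, and let $\psi_j^0=e_j$. Then $\psi_j^i$ is a unit vector spanning $V_j^i\ominus V_{j-1}^i$.

Put $\gamma_j^i=(\log f_o,\psi_j^i)$. We have $\gamma_j^0=\gamma_j$ and $\gamma_j^1=(b_{j-1}-b_j)/\sigma_j$. Since $r_{j-1}b_{j-1}=\gamma_j/j+r_jb_j$ and $b_j\to0$,

$$\gamma_j^1=\sqrt{\frac{r_j}{r_{j-1}}}\Big(\gamma_j-\frac{b_j}j\Big),\qquad b_k=\sum_{j>k}\sigma_j\gamma_j^1.\tag{3.1}$$

### 3.2 A quadratic approximation for $l_n$

Set $K=\lceil(\log n)^{4/a^2}\rceil$ and

$$\mathcal N_n=\{(d,k,\theta):k\le K,\ \|\log f_{d,k,\theta}-\log f_o\|\le K^5/\sqrt n\}.$$

For $v=\delta H+\sum_{j\le K}v_je_j\in V_K^1$, let $|v|_1=|\delta|+\sum_j|v_j|$. We have $|(v,e_j)|\le\langle|v|\rangle$ for all $j$. Also $\delta=(K+1)(v,e_{K+1})$, and $v_j=(v,e_j)-\delta/j$ for $1\le j\le K$. Hence

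$$|v|_1/(CK^2)\le\langle|v|\rangle\le\sqrt2\|v\|\le C|v|_1.\tag{3.2}$$

For $k\le K$ write

$$\log f_{d,k,\theta}-\log f_o=v-\Delta,\qquad v\in V_K^1,\quad\Delta=\sum_{j>K}\gamma_je_j.\tag{3.3}$$

By (2.1), $\|\Delta\|_\infty\le n^{-2}$ for large $n$. On $\mathcal N_n$ we therefore have $|v|_1\le CK^7/\sqrt n$. The same bound applies to $|d-d_o|$, to $|\theta-\theta_{o[k]}|$, and to $|\theta_{o,j}|$ for $k<j\le K$. As infinitely many $\theta_{o,j}$ are nonzero, all orders in $\mathcal N_n$ exceed a deterministic sequence $\underline k_n\to\infty$.

**Lemma 3.1.** *There is a random element $\xi$ of $V_K^1$, with $\|\xi\|^2=O_P(K)$, such that the following hold.*

*(a) For deterministic unit vectors $v=v^{(n)}\in V_K^1$, $(\xi,v)\Rightarrow N(0,1)$. For large $n$, $P_o(|(\xi,v)|>\omega)\le2e^{-\omega^2/3}$ uniformly in such $v$.*

*(b) With $Y=\log f_o+\xi/\sqrt n$, uniformly on $\mathcal N_n$,*

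$$l_n(f)-l_n(f_o)=\tfrac12\|\xi\|^2-\tfrac n2\|Y-\log f\|^2+o_P(1).$$

*(c) $\int_{\mathcal N_n^c}e^{l_n(f)-l_n(f_o)}d\Pi^i=O_P(e^{-K^a})$.*

The proof is in appendix B.

Put $W_k=(\xi,H_k)/\sqrt{r_k}$. Since $\log K=O(\omega)$, part (a) allows a union bound over $O(K^2)$ vectors. Thus, with probability tending to one, for all $k<l\le K$ and $j\le K$,

$$|(\xi,\psi_j^i)|\le\omega,\qquad\Big|\sum_{k<j\le l}\gamma_j^i(\xi,\psi_j^i)\Big|\le\omega\Big(\sum_{k<j\le l}(\gamma_j^i)^2\Big)^{1/2},\tag{3.4}$$

$$|W_j|\le\omega,\qquad|W_k-W_l|\le C\omega\sqrt{(l-k)/l}.\tag{3.5}$$

The last bound uses $\|H_k/\sqrt{r_k}-H_l/\sqrt{r_l}\|^2=2-2\sqrt{r_l/r_k}\le2r_l\sum_{k<j\le l}\sigma_j^2$. We work on this event from now on.

### 3.3 Integration of the short memory parameter

Let $Q^i$ be the measure whose restriction to each order $k\le K$ has density

$$w_k\,\pi_d(d_o)^i\exp\{\tfrac12\|\xi\|^2-\tfrac n2\|Y-\log f_{d,k,\theta}\|^2\}.$$

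The density is with respect to Lebesgue measure in $(d,\theta)\in\mathbb R^{k+2}$ if $i=1$, and in $\theta\in\mathbb R^{k+1}$, with $d=0$, if $i=0$.

The orthonormal coordinates of $\log f_{d,k,\theta}$ are $\theta_0/\sqrt2$, then $\theta_j/2+d/j$ for $1\le j\le k$, and finally $d\sqrt{r_k}$. Order $k$ therefore has $Q^i$-mass

$$q_k^i=2^{k+1/2}w_k\Big(\frac{2\pi}n\Big)^{\frac{k+1}2}\Big(\pi_d(d_o)\sqrt{\frac{2\pi}{nr_k}}\Big)^i\exp\{\tfrac12\|\xi\|^2-\tfrac n2\operatorname{dist}(Y,V_k^i)^2\}.\tag{3.6}$$

Under the prior (2.3), we multiply $Q^1$ and $q_k^1$ by the factor that multiplies $\pi_k(k)$ there. Let $\bar q_k^i=q_k^i/\sum_lq_l^i$. We say that $\bar q^i$ *concentrates on* $\mathcal K_n$ if $\sum_{k\in\mathcal K_n}\bar q_k^i\to1$ in probability.

**Lemma 3.2.** *Assume (P). Then $\bar q^i$ concentrates on $\{k\ge\underline k_n\}$, and the posterior for $d$ is within $o_P(1)$, in total variation, of*

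$$\sum_k\bar q_k^1\,N\Big(d_o+\frac{\mu_k+W_k}{\sqrt{nr_k}},\ \frac1{nr_k}\Big).\tag{3.7}$$

*Both statements also hold, for $i=1$, in the setting of Theorem 2.3. If $d_o=0$, then*

$$\mathrm{BF}_n=(1+o_P(1))\frac{\sum_kq_k^1}{\sum_kq_k^0},\qquad\log\frac{q_k^1}{q_k^0}=\frac{(\mu_k+W_k)^2-\log n}2+O(\omega),\tag{3.8}$$

*uniformly over $\underline k_n\le k\le K$.*

*Proof.* Let $d\Lambda^i=e^{l_n(f)-l_n(f_o)}d\Pi^i$. By Lemma 3.1(b), part 3 of (P) and the continuity of $\pi_d$, we have $\Lambda^i=(1+o_P(1))Q^i$ uniformly on $\mathcal N_n$.

Outside $\mathcal N_n$, $\sqrt n\|Y-\log f\|\ge K^5-\|\xi\|\ge K^5/2$ with probability tending to one. Use half of the Gaussian exponent for this bound and integrate the other half. This gives

$$Q^i(\mathcal N_n^c)\le\exp\{O_P(K)+CK\log K-K^{10}/16\}.$$

With Lemma 3.1(c), both measures give mass $O_P(e^{-K^a})$ to $\mathcal N_n^c$.

For $k_1=\lceil(\log n)^{2/a}\rceil$, (2.1) gives $n\operatorname{dist}(Y,V_{k_1}^i)^2\le\|\xi\|^2+o_P(1)$. Hence $q_{k_1}^i\ge e^{-k_1\log n}$ with probability tending to one. As $k_1\log n=o(K^a)$,

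$$\|\Lambda^i-Q^i\|_{TV}+Q^i(\mathcal N_n^c)=o_P(1)\sum_kq_k^i.$$

In the setting of Theorem 2.3 take $k_1=\lfloor\log^2n\rfloor$ instead. On $\{k\le k_1\}$ the extra factor lies between $1$ and $e^{\log^3n}=e^{o(K^a)}$, so the same conclusion holds.

Finally, under $Q^1$ and given $k$, $d$ is normal with mean $(Y,H_k)/r_k$ and variance $1/(nr_k)$. This gives (3.7). Formula (3.8) follows from (3.6) and the identity $\operatorname{dist}(Y,V_k^0)^2-\operatorname{dist}(Y,V_k^1)^2=(Y,H_k)^2/r_k$. ∎

Orders below $\underline k_n$ are discarded from here on.

### 3.4 The posterior for the order

Let $\lambda=\log n$, except under (2.3), where $\lambda=\sqrt{\log n}$. Orders range up to $K$, or up to $\log^2n$ under (2.3). For $k<l$ and a large constant $C_1$, define

$$\nu_{kl}^i=\Big(\frac n{l-k}\sum_{k<j\le l}(\gamma_j^i)^2\Big)^{1/2},\qquad\varepsilon_m=C_1\Big(\frac\omega{\sqrt m}+\frac{\omega^2}{\sqrt\lambda}\Big).$$

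Call $k$ *too small* if $\nu_{kl}^i\ge\sqrt\lambda+\varepsilon_{l-k}$ for some $l>k$. Call it *too large* if $\nu_{lk}^i\le\sqrt\lambda-\varepsilon_{k-l}$ for some $l<k$. These properties are deterministic, and $\varepsilon_m\le\varepsilon_1=o(\sqrt\lambda)$.

**Lemma 3.3.** *(a) Under (R), $\bar q^i$ concentrates on the orders that are neither too small nor too large.*

*(b) Under (P) alone, with $\lambda=\log n$, there is an infinite set $\mathcal R$ of orders with the following property. If along a subsequence $k_n\in\mathcal R$, $k_n\le K$ and $\limsup_n\sup_{j>k_n}|\gamma_j^i|/\tau_n<1$, then along it $\bar q^i$ concentrates on $\{k\le k_n\}$.*

*Proof.* Write $m=l-k$ and $\nu=\nu_{kl}^i$. We have

$$n\operatorname{dist}(Y,V_k^i)^2-n\operatorname{dist}(Y,V_l^i)^2=\sum_{k<j\le l}\big(\sqrt n\gamma_j^i+(\xi,\psi_j^i)\big)^2.$$

So (3.4) and (3.6) give

$$\frac2m\log\frac{q_l^i}{q_k^i}=\nu^2-\lambda+\frac2m\log\frac{w_l}{w_k}+O\Big(\frac{\omega\nu}{\sqrt m}+\omega^2\Big).\tag{3.9}$$

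(a) Under (R), the term involving $w$ is $O(\omega)$. If $|\nu-\sqrt\lambda|\ge\varepsilon_m$, then $|\nu^2-\lambda|\ge C_1(\omega\nu/\sqrt m+\omega^2)$. For large $C_1$, every order that is too small or too large is therefore outweighed by some other order, by a factor of at least $e^{\omega^2}$. The total weight of these orders is at most $(K+1)e^{-\omega^2}\to0$.

(b) By part 2 of (P), $\log w_k-2Ck\log k\to-\infty$. Let $\mathcal R$ be the infinite set of large $k$ at which this sequence exceeds all its later terms. For $k\in\mathcal R$ and $k<l\le K$,

$$\log(w_l/w_k)\le2Cm(1+\log K)=O(m\omega).$$

By (3.9), there is a $\delta>0$ such that $q_l^i/q_{k_n}^i\le n^{-\delta(l-k_n)}$ for all $l>k_n$. ∎

## 4 Proof of Theorem 2.1

By (3.7),

$$\Pi(d\le d_o|X)=\sum_k\bar q_k^1\Phi(-\mu_k-W_k)+o_P(1).\tag{4.1}$$

If $\bar q^1$ concentrates on a single deterministic order $k_n$ and $\mu_{k_n}\to\mu$, then Lemma 3.1(a) gives

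$$\mathcal C_n\to\Phi(z-\mu)-\Phi(-z-\mu).\tag{4.2}$$

This limit is less than $1-\alpha$ unless $\mu=0$.

**Parts (i) and (ii).** Suppose that $\gamma_j$ is eventually positive; the other case is symmetric. By dominated convergence and (3.1),

$$b_k\sim\gamma_{k+1}/(1-\rho),\qquad\gamma_j^1\sim\gamma_j,\qquad\log\gamma_j\sim j\log\rho.$$

Let $k_n$ satisfy $\gamma_{k_n+1}=s_n\tau_n$, where $s_n$ is bounded and $\liminf s_n\ge s>0$. Then $k_n\sim\log n/(2\log(1/\rho))$, and so $\mu_{k_n}=s_n\zeta+o(1)$.

Fix $\rho_1\in(\rho,1)$. By (3.5), uniformly over $m\ge0$ with $k=k_n-m\ge\underline k_n$,

$$\mu_k+W_k\ge(s\zeta-o(1))\rho_1^{-m}+W_{k_n}-C\omega\sqrt{m/k_n}\ge s\zeta+W_{k_n}-o(1).$$

If $\bar q^1$ concentrates on $\{k\le k_n\}$, then (4.1) is at most $\Phi(-s\zeta-W_{k_n})+o_P(1)$. Coverage requires (4.1) to be at least $\alpha/2$. In that case, therefore,

$$\limsup\mathcal C_n\le\Phi(z-s\zeta).\tag{4.3}$$

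For (i), fix $s\in(0,1)$. Let $k_n$ run through $\mathcal R$, and choose $n$ such that $\gamma_{k_n+1}\sim s\tau_n$. Lemma 3.3(b) gives (4.3) along this subsequence. Now let $s\uparrow1$.

For (ii), fix $s'\in(0,1)$ and, for every large $n$, let $k_n=\max\{k:\gamma_k\ge s'\tau_n\}$. Each $k>k_n$ is too large, by comparison with $k-1$. Also $\gamma_{k_n+1}\ge(\rho s'+o(1))\tau_n$. Thus (4.3) holds with $s=\rho s'$, and we let $s'\uparrow1$.

Finally, for $s\in(\rho,1)$, choose a subsequence along which $\gamma_{k_n+1}\sim s\tau_n$. Then $\gamma_{k_n}\sim(s/\rho)\tau_n$. Comparing neighbouring orders shows that each $k>k_n$ is too large and each $k<k_n$ is too small. So (4.2) applies with $\mu=s\zeta$.

**Part (iii).** We need a lemma, which will also be used in section 6.

**Lemma 4.1.** *Let $f_o$ be a non-trivial ARFIMA density whose dominant roots have modulus $\rho$, and assume (R). For either value of $\lambda$ and a large constant $C_2$, $\bar q^1$ concentrates on*

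$$\mathcal K_n=\{k:C_2^{-1}\le\sqrt{n/\lambda}\,\rho^k/k\le C_2\}.$$

*This set has bounded diameter. On it, $k\sim\log n/(2\log(1/\rho))$ and $|\mu_k|\le C\sqrt{\lambda/\log n}$.*

*Proof.* By (2.2) and (3.1), $|b_k|+|\gamma_k^1|\le C\rho^k/k$ and $\gamma_k^1=\gamma_k+o(\rho^k/k)$.

Let $J$ be the number of dominant roots. Up to $o(\rho^k)$, the vector $(j\gamma_j)_{k<j\le k+J}$ is a fixed invertible Vandermonde matrix applied to the vector $(m_hy_h^{k+1})$, with $h$ running over the dominant roots. Hence $\nu_{k,k+J}^1\ge\sqrt n\rho^k/(Ck)$ for large $k$.

Orders above $\mathcal K_n$ are thus too large, by comparison with $k-1$. Orders below it are too small, by comparison with $k+J=O(\log n)$. Lemma 3.3(a) gives the first claim. The others follow from the definition of $\mathcal K_n$ and the bound on $b_k$. ∎

Under the hypothesis of (iii), $j\gamma_j=\kappa\operatorname{Re}y^j+o(\rho^j)$ for a dominant root $y$ and some $\kappa\ne0$. Let $m\to\infty$ along integers for which $(y/\rho)^m\to1$, and put $x_m=\kappa\rho^m/m$. For each fixed $j\in\mathbb Z$,

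$$\frac{\gamma_{m+j}^1}{x_m}\to\operatorname{Re}y^j,\qquad\frac{b_{m+j}}{x_m}\to\operatorname{Re}\frac{y^{j+1}}{1-y}.\tag{4.4}$$

By the assumption on the argument of $y$, the second limit vanishes for at most one $j$.

For $s>0$ consider

$$F_s(h)=h+s\sum_{j>h}(\operatorname{Re}y^j)^2,\qquad h\in\mathbb Z.$$

This function tends to infinity as $h\to\pm\infty$. Two of its values coincide for at most one $s$, so its minimizer $h_s$ is unique for all but countably many $s$. Moreover $h_s\to\infty$ as $s\to\infty$. We can thus fix $s$ such that $h_s$ is unique and the second limit in (4.4) is nonzero at $j=h_s$.

Choose $n$ with $x_m^2\sim s\tau_n^2$, and put $k_n=m+h_s$. The set $\mathcal K_n-m$ stays bounded. For fixed $h<h_s$, the inequality $F_s(h)>F_s(h_s)$ says that $(\nu_{m+h,k_n}^1)^2/\log n$ has a limit greater than one, so $m+h$ is too small. In the same way, $m+h$ is too large for $h>h_s$.

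Hence $\bar q^1$ concentrates on $k_n$. By (4.4), $\mu_{k_n}$ has a finite nonzero limit, and (4.2) completes the proof. ∎

## 5 Proof of Theorem 2.2

We use two consequences of (3.8):

$$\mathrm{BF}_n\ge(1+o_P(1))\min_{k\in\mathcal K_n}q_k^1/q_k^0\quad\text{if }\bar q^0\text{ concentrates on }\mathcal K_n,\tag{5.1}$$

$$\mathrm{BF}_n\le(1+o_P(1))\max_{k\in\mathcal K_n}q_k^1/q_k^0\quad\text{if }\bar q^1\text{ concentrates on }\mathcal K_n.\tag{5.2}$$

**Part (i).** Comparison with $\int_k^\infty e^{-c\sqrt x}x^{-1}dx$ gives $\sum_{j>k}\gamma_j/j=\frac{2\gamma_k}{c\sqrt k}(1+O(k^{-1/2}))$. With (3.1), it follows that

$$\mu_k=\frac2c\sqrt n\,\gamma_k\big(1+O(k^{-1/2})\big),\qquad\gamma_k^1=\gamma_k\big(1+O(k^{-1/2})\big).\tag{5.3}$$

Let $k_n=\max\{k:\gamma_k\ge\tau_n\}$. Then $\sqrt{k_n}\sim\log n/(2c)$ and $\gamma_{k_n}=\tau_n(1+O(1/\log n))$. With $m=\lceil(\log n)^{2/5}\rceil$,

$$\sqrt n\,\gamma_{k_n+hm}=\sqrt{\log n}-(hc^2+o(1))(\log n)^{-1/10},\qquad h=\pm1,\pm2.\tag{5.4}$$

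For $j\ge k_n/2$ the relative errors in (5.3) are $O(1/\log n)$. For $\underline k_n\le j<k_n/2$ we have $\gamma_j^i\ge2\tau_n$. Since $\gamma_j$ is decreasing and $\varepsilon_m=o((\log n)^{-1/10})$, we obtain for $i=0,1$ that

$$\sqrt n|\gamma_j^i|\ge\sqrt{\log n}+\varepsilon_m\quad(\underline k_n\le j\le k_n-m),\qquad\sqrt n|\gamma_j^i|\le\sqrt{\log n}-\varepsilon_m\quad(j\ge k_n+m).$$

Every $k\le k_n-2m$ is thus too small, by comparison with $k+m$. Every $k\ge k_n+2m$ is too large, by comparison with $k-m$. So both $\bar q^0$ and $\bar q^1$ concentrate on $\{|k-k_n|<2m\}$.

On this set, (3.5), (5.3) and (5.4) give

$$\mu_k+W_k=\frac2c\sqrt{\log n}+W_{k_n}+o(1).$$

Substituting in (3.8), and using (5.1) and (5.2), gives the expansion with $Z_n=W_{k_n}+o_P(1)$. By (4.1), $\Pi(d>0|X)\to1$ in probability.

Now assume only (P), and let $c/2<s<1$. Let $k_n$ run through $\mathcal R$, and choose $n$ with $\gamma_{k_n}\sim s\tau_n$. By Lemma 3.3(b), $\bar q^0$ concentrates on $\{\underline k_n\le k\le k_n\}$. On this set $\mu_k+W_k\ge(2s/c-o(1))\sqrt{\log n}$. As $2s/c>1$, (5.1) gives $\mathrm{BF}_n\to\infty$ in probability.

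**Part (ii).** We first replace $|\gamma_j^1|$ by a monotone sequence. Put $U_k=\sum_{j>k}(\gamma_j^1)^2$. These numbers are positive, since otherwise (3.1) would force $\gamma_j=0$ for all large $j$.

Let $\bar U$ be the greatest convex minorant of $U$ on $\{0,1,\dots\}$. It is positive, because $j\mapsto U_k(1-j/(k+1))_+$ is a convex minorant for each $k$, and it tends to zero. Hence

$$g_j=(\bar U_{j-1}-\bar U_j)^{1/2}$$

is positive, non-increasing and tends to zero. Let $G_k=\sum_{j>k}g_j$. We have $g_j^2\le U_{j-1}$ and $|\gamma_j^1|\le\sum_{l\ge j}|\gamma_l|$, so

$$g_k+G_k=O(e^{-c'\sqrt k})\qquad\text{for every }c'<c.\tag{5.5}$$

Call $k$ a *corner* if $g_k>g_{k+1}$. There are infinitely many corners. At a corner $\bar U_k=U_k$, for otherwise $\bar U_k$ could be raised without losing convexity. If $k<l$ are consecutive corners, then $\sum_{k<j\le l}(\gamma_j^1)^2=(l-k)g_l^2$, and the Cauchy–Schwarz inequality gives $\sum_{k<j\le l}|\gamma_j^1|\le\sum_{k<j\le l}g_j$. Therefore

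$$\sum_{j>k}|\gamma_j^1|\le G_k\qquad\text{at every corner }k.\tag{5.6}$$

Fix $s>2/c$. We claim that $G_k<s\sqrt k\,g_k$ for infinitely many $k$. If not, then for all large $k$,

$$G_{k-1}=G_k+g_k\le G_k\exp\{1/(s\sqrt k)\}.$$

Iterating gives $G_k\ge C^{-1}e^{-2\sqrt k/s}$, which contradicts (5.5). This proves the claim.

Moving from such a $k$ to the first corner at or after it leaves $g_k$ unchanged and does not increase $G_k$. So the inequality holds at infinitely many corners. Let $k_n$ run through them. Fix $s'>1$ and choose $n$ with $g_{k_n}\sim s'\tau_n$. By (5.5), $k_n=O(\log^2n)$, so $k_n\le K$.

For $k<k_n$,

$$U_k-U_{k_n}\ge\bar U_k-\bar U_{k_n}\ge(k_n-k)g_{k_n}^2,$$

so $k$ is too small for $i=1$. Thus $\bar q^1$ concentrates on $\{k\ge k_n\}$. On this set, (3.1) and (5.6) give

$$|\mu_k|\le(1+o(1))\sqrt{n/k_n}\;G_{k_n}\le(ss'+o(1))\sqrt{\log n}.$$

By (3.5), (3.8) and (5.2), $\log\mathrm{BF}_n\le\frac12((ss')^2-1+o_P(1))\log n$. It remains to take $ss'$ close enough to $2/c$.

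**Part (iii).** Choose positive $x_m$ with $x_{m+1}\le x_m/4$ and $2x_m\le\min_{j\le2^{m+1}}\min(h_j,e^{-j})$. Set $\theta_{o,0}=0$, $\gamma_1=x_0$, and $\gamma_j=x_m$ for $2^m<j\le2^{m+1}$.

Choose $n$ with $x_m\sim\tau_n/2$, and put $k_n=2^m=O(\log n)$. We have $\gamma_j\ge4x_m$ for $1\le j\le k_n$, and $\gamma_j\le x_m$ for $j>k_n$. By Lemma 3.3(a), $\bar q^0$ concentrates on $k_n$. Finally,

$$\mu_{k_n}\ge\sqrt{nk_n}\,x_m\sum_{k_n<j\le2k_n}\frac1j\ge\big(\tfrac14-o(1)\big)\sqrt{k_n\log n},$$

and (5.1) gives $\log\mathrm{BF}_n/\log n\to\infty$ in probability. ∎

## 6 Proof of Theorem 2.3

Apply Lemma 4.1 with $\lambda=\sqrt{\log n}$, and put $Z_n=W_{\min\mathcal K_n}$. By Lemma 3.1(a), $Z_n\Rightarrow N(0,1)$. Uniformly on $\mathcal K_n$ we have $\mu_k\to0$ and $nr_kv_n\to1$, and (3.5) gives $W_k-Z_n\to0$.

Each component of (3.7) with $k\in\mathcal K_n$ is therefore within $o_P(1)$ of $N(d_o+\sqrt{v_n}Z_n,v_n)$ in total variation. The remaining components have vanishing total weight. ∎

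## 7 Conclusion

The BVM theorem of KR, with its consequence for coverage, cannot be extended to their prior C by assuming more smoothness. It already fails at first-order autoregressions. Under (P) and (R), the Bayes factor for long memory can diverge at short-memory densities with coefficients as small as $e^{-c\sqrt j}$, for any $c<2$. For $c>2$ it can do so only along subsequences.

At ARFIMA densities the defect is small in terms of the order. By Lemma 4.1, the prior (2.3) adds only $O(\log\log n)$ coefficients, which leaves the variance unchanged to first order and removes the bias. We have not addressed uniformity in $f_o$, for which adaptation has a price even for point estimators (Iouditsky et al., 2001).

## References

Arbel, J., Gayraud, G. and Rousseau, J. (2013). Bayesian optimal adaptive estimation using a sieve prior. *Scand. J. Stat.* 40, 549–570.

Castillo, I. and Rousseau, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.* 43, 2353–2383.

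Dahlhaus, R. (1989). Efficient parameter estimation for self-similar processes. *Ann. Statist.* 17, 1749–1766.

Holan, S., McElroy, T. and Chakraborty, S. (2009). A Bayesian approach to estimating the long memory parameter. *Bayesian Anal.* 4, 159–190.

Hosking, J. R. M. (1981). Fractional differencing. *Biometrika* 68, 165–176.

Iouditsky, A., Moulines, E. and Soulier, P. (2001). Adaptive estimation of the fractional differencing coefficient. *Bernoulli* 7, 699–731.

Kruijer, W. and Rousseau, J. (2013). Bayesian semi-parametric estimation of the long-memory parameter under FEXP-priors. *Electron. J. Stat.* 7, 2947–2969. arXiv:1202.4863.

Kuersteiner, G. M. (2005). Automatic inference for infinite order vector autoregressions. *Econometric Theory* 21, 85–115.

Ng, S. and Perron, P. (1995). Unit root tests in ARMA models with data-dependent methods for the selection of the truncation lag. *J. Amer. Statist. Assoc.* 90, 268–281.

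Petris, G. (1997). *Bayesian analysis of long memory time series.* PhD thesis, Duke University.

Rivoirard, V. and Rousseau, J. (2012). Bernstein–von Mises theorem for linear functionals of the density. *Ann. Statist.* 40, 1489–1523.

Rousseau, J., Chopin, N. and Liseo, B. (2012). Bayesian nonparametric estimation of the spectral density of a long or intermediate memory Gaussian process. *Ann. Statist.* 40, 964–995.

Simon, B. (2005). *Orthogonal Polynomials on the Unit Circle, Part 1.* American Mathematical Society.

Szabó, B. (2014). On Bayesian based adaptive confidence sets for linear functionals. arXiv:1412.0459.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23, 339–362.

## A Bounds for Toeplitz matrices

For a real even function $g$ with Fourier coefficients $\hat g_j$, let $[g]=\sum_{j\in\mathbb Z}(1+|j|)^{1/2}|\hat g_j|$. Note that $[g^2]\le[g]^2$. Define

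$$\mathcal E(v)=\log\det T_n(e^v)-n\langle v\rangle.$$

**Lemma A.1.** *On the functions $v$ for which $v$ and $e^v$ are integrable, $\mathcal E$ is nonnegative and convex. For $|d|\le\frac12-\frac t2$,*

$$\mathcal E(dH+g)\le C(\log n+[g]^2).$$

*Proof.* We use three classical facts, for which see Simon (2005). First, $\det T_n(e^v)$ is the product of the first $n$ one-step prediction variances, and these decrease to $e^{\langle v\rangle}$. So $\mathcal E$ is nonnegative and non-decreasing in $n$.

Second, Heine's formula

$$\det T_n(e^v)=\frac1{n!(2\pi)^n}\int\prod_{l<m}|e^{ix_l}-e^{ix_m}|^2e^{\sum_lv(x_l)}dx$$

and Hölder's inequality give convexity.

Third, by the strong Szegő theorem, $\mathcal E(g)\to\sum_{j\ge1}j|\hat g_j|^2$ as $n\to\infty$ when this sum is finite. Hence $\mathcal E(g)\le[g]^2$ for every $n$.

The density $e^{dH}$ has partial autocorrelations $d/(j-d)$ (Hosking, 1981). Therefore

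$$\mathcal E(dH)=-\sum_{j\geq 1}\min(j,n)\log\Big(1-\frac{d^2}{(j-d)^2}\Big)\le C\log n,$$

uniformly on compact subsets of $(-\frac12,\frac12)$. Now use $\mathcal E(dH+g)\le p^{-1}\mathcal E(pdH)+q^{-1}\mathcal E(qg)$, with conjugate exponents $p,q$ and $p$ close to one. ∎

Next let

$$A(g)=T_n(f_o)^{-1/2}T_n(gf_o)T_n(f_o)^{-1/2}.$$

This is the matrix, in an orthonormal basis, of the form $\phi\mapsto\langle g|\phi|^2f_o\rangle$ on $\mathcal P_n=\mathrm{span}(1,e^{ix},\dots,e^{i(n-1)x})\subset L^2(f_o)$. In particular, $|g|\le h$ implies $\|A(g)\|\le\|A(h)\|$. Part (a) below is a variant of Lemma 5.3 of Dahlhaus (1989).

**Lemma A.2.** *(a) For $m\in\{0,1,2,3\}$, $0\le s\le1/\log n$ and large $n$,*

$$\|A((2+|H|)^me^{s|H|})\|\le C(\log n)^m.$$

*(b) Uniformly over $v\in V_K^1$, $|A(v)|_F=\sqrt{2n}\,\|v\|\,(1+O(n^{-1/5}))$.*

*Proof.* (a) Each $\phi\in\mathcal P_n$ is reproduced by convolution with $\sum_{0\le l<n}e^{ilx}$. For $|x|\le1/n$, the Cauchy–Schwarz inequality then gives

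$$|\phi(x)|^2\le C\langle|\phi|^2f_o\rangle\int_{-\pi}^\pi\min(n,|y|^{-1})^2|y|^{2d_o}dy\le Cn^{1-2d_o}\langle|\phi|^2f_o\rangle.$$

Hence

$$\|A(g)\|\le\sup_{|x|>1/n}|g(x)|+C\int_{-1}^1|g(y/n)|\,|y|^{-2d_o}dy.$$

The claim follows from $|H(x)|\le C+2|\log|x||$ and $2d_o<1$.

(b) The function $s\mapsto\mathcal E(\log f_o+sg)$ is convex and nonnegative, with derivative $\operatorname{tr}A(g)-n\langle g\rangle$ at zero. For $s>0$, the modulus of this derivative is thus at most $s^{-1}\max_\pm\mathcal E(\log f_o\pm sg)$. Take $s=1/[g]$, or $s=t/2$ when $g=H$. Lemma A.1 gives

$$|\operatorname{tr}A(g)-n\langle g\rangle|\le C[g]\log n,\qquad|\operatorname{tr}A(H)|\le C\log n.\tag{A.1}$$

Let $P$ be the projection of $L^2(f_o)$ on $\mathcal P_n$. The operator $(I-P)e^{ijx}P$ is a contraction of rank at most $|j|$. Therefore

$$0\le\operatorname{tr}A(g^2)-|A(g)|_F^2=|(I-P)gP|_F^2\le[g]^2.$$

Combine this with (A.1) for $g^2$, and use $|x-y|^2\le|x^2-y^2|$ for $x,y\ge0$. We get

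$$\big||A(g)|_F-\sqrt{2n}\|g\|\big|\le C[g]\sqrt{\log n}.\tag{A.2}$$

To handle $H$, let $r=e^{-1/\sqrt n}$ and write $H=G+R$, where

$$G=\log r-2\log|1-re^{ix}|=\log r+\sum_{j\ge1}r^je_j/j.$$

From the coefficients, $[G]\le Cn^{1/4}$ and $\|R\|^2\le Cn^{-1/2}$. Since $|1-re^{ix}|^2=(1-r)^2+r|1-e^{ix}|^2$, we have $0\le R\le|H|+3$. By (A.1), $\operatorname{tr}A(R)=\operatorname{tr}A(H)-\operatorname{tr}A(G)\le C\sqrt n$. With part (a),

$$|A(R)|_F^2\le\|A(R)\|\operatorname{tr}A(R)\le C\sqrt n\log n.$$

Any $v\in V_K^1$ can be written as $\delta R+g$, with $|\delta|\le|v|_1$ and $[g]\le C|v|_1n^{1/4}$. By (A.2) and the triangle inequality,

$$\big||A(v)|_F-\sqrt{2n}\|v\|\big|\le C|v|_1n^{1/4}\sqrt{\log n}.$$

The claim now follows from (3.2). ∎

## B Proof of Lemma 3.1

Let $Z=T_n(f_o)^{-1/2}X$, a standard normal vector, and put $\mathcal S(M)=Z^tMZ-\operatorname{tr}M$. Define $\xi\in V_K^1$ by

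$$(\xi,v)=\frac{\mathcal S(A(v))}{2\sqrt n},\qquad v\in V_K^1.$$

We write $\tilde O$ for bounds that hold up to a fixed power of $\log n$.

**Part (a).** Let $\|v\|=1$ and $M=A(v)/(2\sqrt n)$. We have $|v|\le|v|_1(2+|H|)$. So (3.2) and Lemma A.2 give $\|M\|=\tilde O(n^{-1/2})$ and $|M|_F^2\to\frac12$, uniformly in $v$. Diagonalizing $M$, we find that uniformly for $|s|\le\omega$,

$$\log E_oe^{s(\xi,v)}=s^2|M|_F^2\big(1+O(|s|\|M\|)\big)=\tfrac12s^2(1+o(1)).$$

This gives the normal limit and, by Markov's inequality, the tail bound. Summing variances over an orthonormal basis gives $E_o\|\xi\|^2=O(K)$.

**Part (b).** Write $u=\log(f/f_o)=v-\Delta$ as in (3.3), so that $|v|_1=\tilde O(n^{-1/2})$ on $\mathcal N_n$. Put $B=A(e^u-1)$. By Lemma A.2(a), in operator norm,

$$B=A(v)+\tfrac12A(v^2)+\tilde O(n^{-3/2}),\qquad\|A(v)\|=\tilde O(n^{-1/2}),\qquad\|A(v^2)\|=\tilde O(n^{-1}).$$

Expanding the logarithm and the inverse, we obtain uniformly on $\mathcal N_n$

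$$\begin{aligned}l_n(f)-l_n(f_o)&=-\tfrac12\log\det(I+B)+\tfrac12Z^t\big(I-(I+B)^{-1}\big)Z\\&=\tfrac12\mathcal S(B)-\tfrac12\mathcal S(B^2)-\tfrac14\operatorname{tr}B^2+O\big((n+|Z|^2)\|B\|^3\big)\\&=\sqrt n(\xi,v)-\tfrac14|A(v)|_F^2+\mathcal S\big(\tfrac14A(v^2)-\tfrac12A(v)^2\big)+o_P(1).\end{aligned}$$

The third term on the last line is bounded in modulus by

$$|v|_1^2\sum_{g,h\in\{H,e_0,\dots,e_K\}}\big(|\mathcal S(A(gh))|+|\mathcal S(A(g)A(h))|\big).$$

The sum does not depend on $v$, and has expectation $\tilde O(\sqrt n)$ by Lemma A.2(a). So this term is uniformly $o_P(1)$.

By Lemma A.2(b), $\frac14|A(v)|_F^2=\frac n2\|v\|^2+o(1)$. Since $\|\Delta\|\le n^{-2}$, we may replace $v$ by $u$. Completing the square gives (b).

**Part (c).** The likelihood ratio has expectation one. By part 1 of (P), the set $\{k+|\theta|>K\}$ therefore contributes $O_P(e^{-K^a})$. On the rest of $\mathcal N_n^c$ we show that $l_n(f)-l_n(f_o)\le-K$ uniformly, with probability tending to one. We use upper brackets, as in Wong and Shen (1995).

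Given such an $f$, pad $\theta$ with zeros to length $K+1$. Round $d$ and each $\theta_j$ up to a multiple of $n^{-2}$, and then add $(K+2)n^{-2}$ to $\theta_0$. Since $H>-2$, the resulting density $f'$ satisfies $f'\ge f$. There are at most $e^{CK\log n}$ such $f'$.

Let $h=\log(f'/f)$, so that $n\langle h\rangle=O(K/n)$. By convexity and Lemma A.1,

$$\mathcal E(\log f')-\mathcal E(\log f)\le n^{-1}\mathcal E(\log f+nh)\le CK^4/n.$$

Thus $\log\det T_n(f')-\log\det T_n(f)\le o(1)$. As $T_n(f')\ge T_n(f)$, it follows that $l_n(f)\le l_n(f')+1$ for large $n$.

The function $u'=\log(f'/f_o)$ has norm at least $K^5/(2\sqrt n)$. By (3.2) and (3.3), $\langle|u'|\rangle\ge K^3/(C\sqrt n)$. Now use $\mathcal E\ge0$ in the denominator below, Lemma A.1 in the numerator, and then Jensen's inequality:

$$\begin{aligned}E_oe^{(l_n(f')-l_n(f_o))/2}&=\frac{(\det T_n(f')\det T_n(f_o))^{1/4}}{\det T_n((f'+f_o)/2)^{1/2}}\\&\le\exp\{-\tfrac n2\langle\log\cosh(u'/2)\rangle+CK^4\}\le e^{-K^6/C}.\end{aligned}$$

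By Markov's inequality and a union bound, the probability that some $f'$ has $l_n(f')-l_n(f_o)>-K-1$ is at most $\exp\{CK\log n+K-K^6/C\}$. This tends to zero, which proves (c). ∎
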